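# Continuity of Divergence-Guided Semi-Supervised Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised optimal transport (OT) describes each sample by a probability vector of relations to $K$ annotated keypoints, and compares these vectors by the Jensen–Shannon (JS) divergence. The resulting coupling is used to train conditional diffusion models. We ask whether this coupling can jump when its input is perturbed, and whether the choice of divergence matters.

For every $K\ge3$, we classify the smooth $f$-divergences that satisfy the Ma–Trudinger–Wang condition on the simplex. They are exactly those for which $\alpha(t)=-1-tf'''(t)/f''(t)$ is nondecreasing with values in $[0,1]$. For analytic $f$, the optimal maps between all smooth positive densities are continuous in both directions if and only if $\alpha$ is nondecreasing with values in $(0,1)$. JS and Hellinger pass this test. Kullback–Leibler (KL), Jeffreys, $\chi^2$ and the triangular discrimination fail it.

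For JS we further prove a modulus of continuity that holds up to the boundary of the simplex, and that covers $L_2$-regularization and discrete data. It has Hölder exponent $1/(2K-3)$ up to a logarithmic factor, and this exponent is optimal.

## 1 Introduction

The OT-guided conditional score-based diffusion model (OTCS) of Gu, Yang, Sun and Xu [1] learns to sample from the conditionals of a regularized transport plan. With partially paired data, this plan comes from keypoint-guided OT [2], whose cost is the JS divergence between relation vectors. A discontinuity of the plan is therefore a discontinuity of the training target: two almost identical inputs are assigned outputs with very different relations to the keypoints. For a general cost, such jumps occur even between smooth positive densities [4]. To our knowledge, it has not been asked whether they occur for JS, or for the other divergences one might use in its place.

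This paper answers that question. There are two challenges:

1. Continuity is governed by the sign of a fourth-order tensor [3, 4]. For divergences on the simplex, this sign has been determined only in individual cases, such as KL and Hellinger [8].
2. Divergences are singular at the boundary of the simplex. The classical regularity theorems assume a cost that is smooth on compact domains, so they do not apply even when the sign is right.

We address the first challenge with a closed formula for the tensor of an arbitrary $f$-divergence. Its sign depends on one scalar function $\alpha$, which gives a complete classification (Theorem 1).

For the second challenge, we prove a global inequality on the closed simplex with an explicit remainder (Proposition 2). Together with two counterexamples, it determines which analytic divergences always give continuous transport (Theorem 2). It also shows that the compatibility function of OTCS is unimodal in the relation vector for every dataset (Corollary 1). For JS, it yields a global modulus of continuity with the optimal exponent (Theorem 3).

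## 2 Background

Throughout, $K\ge3$ and $n=K-1$. We write $\Delta\subset\mathbb R^K$ for the probability simplex, $\Delta^\circ$ for its relative interior, $\mathrm{vol}$ for its Lebesgue measure, and $|\cdot|$ for the $\ell_1$-norm. Tangent vectors have zero coordinate sum.

### 2.1 Semi-Supervised Optimal Transport

**Relations and guiding cost.** Let $p,q$ be the source and target distributions, with keypoint pairs $(\mathbf x_k,\mathbf y_k)_{k\le K}$ of equal masses. Given a ground cost $c$, the relation vector of $\mathbf x$ is
$$R^s_{\mathbf x}=\operatorname{softmax}\big(-c(\mathbf x,\mathbf x_k)/\tau\big)_{k\le K},$$
and $R^t_{\mathbf y}$ is defined likewise. Semi-supervised OT [1, 2] minimizes $\mathbb E_\pi\, g(R^s_{\mathbf x},R^t_{\mathbf y})+\epsilon\chi^2(\pi\Vert p\times q)$ over couplings that match the keypoints. We allow any guiding cost
$$g(r,s)=\sum_k s_kf(r_k/s_k),\qquad f\in C^4(0,\infty),\quad f''>0,\quad f(1)=0. \tag{1}$$
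By JS we mean $f(t)=t\log t-(1+t)\log\frac{1+t}2$. This is twice the usual normalization, which only rescales $\epsilon$.

**Transport on the simplex.** For probability measures $\mu,\nu$ on $\Delta$, consider
$$\min_{\pi\in\Pi(\mu,\nu)}\ \mathbb E_\pi\, g+\epsilon\chi^2(\pi\Vert\mu\times\nu). \tag{2}$$
We use the following standard facts.

- If $\epsilon=0$ and the value is finite, the support of an optimal plan is *monotone* wherever $g$ is continuous: any two of its points satisfy $g(r,s)+g(r',s')\le g(r,s')+g(r',s)$ [11, Theorem 5.10].
- If $\epsilon=0$ and $g$ is continuous on $\Delta\times\Delta$, there are potentials with $u(r)+v(s)\le g(r,s)$ everywhere and equality on that support [11, Theorem 5.10].
- If $\epsilon>0$ and $g$ is continuous on $\Delta\times\Delta$, the unique optimal plan has density $H(r,s)=\frac1{2\epsilon}(u(r)+v(s)-g(r,s))_+$ with respect to $\mu\times\nu$ [12, Theorem 2.2]. This is the *compatibility function* of [1]. We define $u,v$ on all of $\Delta$ by $\int H(r,\cdot)\,d\nu=\int H(\cdot,s)\,d\mu=1$.

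In the last two cases, the potentials can be taken to have the modulus of continuity of $g$ (for $\epsilon>0$, see [12, proof of Lemma 2.5]).

### 2.2 Cross-Curvature

For a base point $\bar r\in\Delta^\circ$, set
$$m_s(r)=g(\bar r,s)-g(r,s),\qquad P_k(s)=-f'(\bar r_k/s_k).$$
Then $\nabla m_s(\bar r)=P(s)$ modulo $\mathbf 1=(1,\dots,1)$. Each $P_k$ has positive derivative in $s_k$, so $s\mapsto P(s)\bmod\mathbf 1$ is an injective local diffeomorphism. We call it the *chart* at $\bar r$. A *$g$-segment* is a curve $s^\theta$ that is affine in this chart.

Let $s^\theta$ be the $g$-segment with base point $r$, initial point $s$ and initial velocity $\eta$. The cross-curvature [3, 4, 6] is
$$\mathfrak S_{r,s}(\xi,\eta)=-\frac{d^2}{d\theta^2}\Big|_{\theta=0}\nabla_r^2g(r,s^\theta)[\xi,\xi].$$
Call $\xi,\eta$ *orthogonal* if $\nabla_r\nabla_sg[\xi,\eta]=0$. The *weak Ma–Trudinger–Wang (MTW) condition* requires $\mathfrak S\ge0$ on orthogonal pairs. The *strong* condition requires $\mathfrak S>0$ on orthogonal pairs of nonzero vectors. Dropping orthogonality gives *nonnegative* and *positive cross-curvature*, respectively.

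## 3 Curvature of the Guiding Cost

### 3.1 Motivation for Working on the Simplex

The guiding cost sees only relation vectors, so our question is how $R^t_{\mathbf y}$ depends on $R^s_{\mathbf x}$. Let $\varpi>0$ be the mass outside the keypoints. Let $\mu,\nu$ be the laws of the relation vectors of source and target samples that are not keypoints.

**Proposition 1.** *Restrict an optimal semi-supervised plan to non-keypoints and normalize it. Then the law of $(R^s_{\mathbf x},R^t_{\mathbf y})$ solves (2) with parameter $\epsilon/\varpi$. If $\epsilon>0$, the density of the restricted plan depends only on the relation vectors.*

The proof is in Appendix A. From now on we study (2).

### 3.2 Classification of $f$-Divergences

Define
$$A(t)=tf''(t),\qquad \alpha(t)=-\frac{tA'(t)}{A(t)}=-1-\frac{tf'''(t)}{f''(t)}.$$
We call $f$ **admissible** if $\alpha$ is nondecreasing with values in $[0,1]$. We call it **strictly admissible** if, in addition, $0<\alpha<1$. Swapping the arguments of $g$ replaces $f(t)$ by $tf(1/t)$ and $\alpha(t)$ by $1-\alpha(1/t)$, so it preserves both classes.

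**Theorem 1.** *Write $t_k=r_k/s_k$, $A_k=A(t_k)$ and $\alpha_k=\alpha(t_k)$. On $\Delta^\circ\times\Delta^\circ$,*
$$\mathfrak S(\xi,\eta)=\sum_k\frac{\alpha'(t_k)A_k}{s_k^3}\,\xi_k^2\eta_k^2+\frac{\big(\sum_k\alpha_k\xi_k^2/r_k\big)\big(\sum_k(1-\alpha_k)\eta_k^2/s_k\big)}{\sum_ks_k/A_k}. \tag{3}$$
*For each $K\ge3$:*

*(a) weak MTW $\iff$ nonnegative cross-curvature $\iff$ $f$ is admissible;*

*(b) strong MTW $\iff$ positive cross-curvature $\iff$ $f$ is strictly admissible.*

The proof is in Appendix B.1. Since $\alpha$ determines $g$ up to a positive factor, the MTW divergences are parametrized by distribution functions on $[0,\infty]$ that are $C^1$ on $(0,\infty)$. The two KL divergences correspond to the point masses at the endpoints. JS corresponds to $\alpha(t)=t/(1+t)$, and with $z=r+s$, Eq. (3) becomes
$$\mathfrak S_{\rm JS}(\xi,\eta)=\sum_k\frac{\xi_k^2\eta_k^2}{z_k^3}+\frac12\Big(\sum_k\frac{\xi_k^2}{z_k}\Big)\Big(\sum_k\frac{\eta_k^2}{z_k}\Big).$$

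### 3.3 Analysis on the Closed Simplex

The next result is a global form of positive curvature. It also shows that the simplex is strictly convex in every chart.

**Proposition 2.** *Let $f$ be strictly admissible. Then $g$ extends continuously to $\Delta\times\Delta$, and $P$ extends continuously to $\Delta$.*

*Fix $\bar r\in\Delta^\circ$, finitely many $s^i\in\Delta$, and weights $\theta_i\ge0$ with sum $1$. There are unique $\bar s\in\Delta$ and $\lambda\ge0$ such that $P(\bar s)=\sum_i\theta_iP(s^i)+\lambda\mathbf 1$. If two distinct points have positive weight, then $\lambda>0$ and $\bar s\in\Delta^\circ$. For all $r\in\Delta$,*
$$m_{\bar s}(r)\le\sum_i\theta_im_{s^i}(r)-\lambda W(r),\qquad W(r)=\sum_k\int_{\bar r_k}^{r_k}\Big(1-\frac{A(x/\bar s_k)}{A(\bar r_k/\bar s_k)}\Big)dx\ge0, \tag{4}$$
*where the term $\lambda W$ is omitted if $\lambda=0$.*

**Corollary 1.** *Let $f$ be strictly admissible, let $\epsilon>0$, and let $\mu,\nu$ be arbitrary. For every $\bar r\in\Delta^\circ$, the function $H(\bar r,\cdot)$ is the positive part of a concave function in the chart at $\bar r$. In particular, all its superlevel sets in $\Delta$ are connected.*

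Both are proved in Appendix B.2. For JS, the chart is $s\mapsto\log(\bar r+s)\bmod\mathbf 1$, up to a translation. So when OTCS resamples targets using the exact $H$, the candidates for a given input are the training samples lying in one convex region of these coordinates.

## 4 Positive Curvature Yields Continuous Transport

We now answer the question for $\epsilon=0$. Continuous maps below are maps $\Delta^\circ\to\Delta$.

**Theorem 2.** *(a) Let $f$ be strictly admissible. Let $\mu,\nu$ have densities that are bounded above and away from zero on compact subsets of $\Delta^\circ$. Then the optimal plan is unique, and it is induced by a continuous map in each direction.*

*(b) Suppose that $f$ is not admissible, or that $g$ is a multiple of KL or reverse KL. Then there are smooth positive densities on $\Delta^\circ$, with finite optimal cost, for which no continuous optimal map exists in one of the two directions.*

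*Consequently, for real-analytic $f$, continuity in both directions holds for all smooth positive densities with finite optimal cost if and only if $f$ is strictly admissible.*

The proof is in Appendix B.3. The KL divergences are admissible, so the weak MTW condition alone does not decide the question.

For JS we can quantify continuity, also for the regularized and discrete problems solved in practice. Let $d_\infty(r,r')=\max_k|\log(r_k/r'_k)|$.

**Theorem 3.** *Let $g$ be JS. Let $\mu_0,\nu_0$ be probability measures on $\Delta$ with $\mu_0\le\Lambda\,\mathrm{vol}$ and $\nu_0\ge\Lambda^{-1}\mathrm{vol}$. Suppose that $W_\infty(\mu,\mu_0)\le\delta$ and $W_\infty(\nu,\nu_0)\le\delta$. Let $\pi$ solve (2) with $\epsilon\ge0$.*

*(a) All $(r,s),(r',s')\in\operatorname{spt}\pi$ with $r,r'\in\Delta^\circ$ satisfy*
$$|s-s'|\le\omega\Big(d_\infty(r,r')^{\frac1{2K-3}}+(\epsilon^{1/K}+\delta)^{\frac1{2K-2}}\Big),\qquad \omega(a)=Ca\log^2(e+1/a), \tag{5}$$
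*where $\omega(0)=0$ and $C$ depends only on $K$ and $\Lambda$. For all $r,r'\in\Delta$, the bound also holds with the first term replaced by $|r-r'|^{1/(2K-2)}$.*

*(b) For every $K$ there is a $\Lambda$ for which the exponent $1/(2K-3)$ cannot be increased, even when $\epsilon=\delta=0$.*

The proof is in Appendices B.4 and B.5.

Suppose the differences $c(\cdot,\mathbf x_k)-c(\cdot,\mathbf x_l)$ are $M$-Lipschitz, as they are for the squared Euclidean cost. Then $d_\infty(R^s_{\mathbf x},R^s_{\mathbf x'})\le M\Vert\mathbf x-\mathbf x'\Vert/\tau$. Thus (5) is uniform over the data space, and it controls every pair of compatible outputs.

**Comparison with related regularity results.** Léger, Todeschi and Vialard [8] prove nonnegative cross-curvature for KL and Hellinger, including in infinite dimensions. Hellinger is the chordal cost on a sphere, whose regularity is studied in [10]. Khan and Zhang [9] express the MTW tensor of Jensen-type divergences as a Kähler curvature. We have not found the sign for JS, or a classification of $f$-divergences, in earlier work.

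Our proofs use Loeper's comparison of a tube with its preimage, and his mechanism for producing discontinuities [4]. The test for monotonicity of $\alpha$ follows the product argument of Kim and McCann [7]. The exponent $1/(2n-1)$ is Liu's optimal exponent for smooth strong-MTW costs [5]. Theorem 3 extends it to the singular boundary and to regularized plans, and shows that it is optimal for JS itself.

For the quadratic cost with Hölder or smoother densities, stronger estimates uniform in $\epsilon$ are known [13, 14, 15]. Corollary 1 adapts the standard convexity argument for the potentials of that cost, found for example in [13].

## 5 Examples

Table 1 applies Theorems 1 and 2 to common divergences.

**Table 1.** The last column refers to both directions and all smooth positive densities.

| Divergence | $f''(t)$, up to a factor | $\alpha(t)$ | Cross-curvature | Always continuous |
|---|---|---|---|---|
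| Jensen–Shannon | $\frac1{t(1+t)}$ | $\frac t{1+t}$ | positive | yes |
| Skew JS, $b>0$ | $\frac1{t(b+t)}$ | $\frac t{b+t}$ | positive | yes |
| Power, $0<b<1$ (Hellinger: $b=\frac12$) | $t^{b-2}$ | $1-b$ | positive | yes |
| KL, reverse KL | $t^{-1}$, $t^{-2}$ | $0$, $1$ | zero | no |
| Power, $b\notin[0,1]$ ($\chi^2$: $b=2$) | $t^{b-2}$ | $1-b$ | MTW fails | no |
| Jeffreys | $t^{-1}+t^{-2}$ | $\frac1{1+t}$ | MTW fails | no |
| Triangular discrimination | $(1+t)^{-3}$ | $\frac{2t-1}{1+t}$ | MTW fails | no |

The two usual symmetrizations of KL, namely JS and Jeffreys, fall on opposite sides. So do JS and the triangular discrimination, although they agree up to constant factors [17].

Both outcomes occur for data distributions. Take the squared Euclidean ground cost and affinely independent keypoints in each domain. The log-ratios of a relation vector are then a surjective affine function of the sample. Hence Theorem 2(a) covers all nondegenerate Gaussian mixtures, and the counterexamples of Theorem 2(b) are realized by smooth positive data densities.

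## 6 Conclusion

The choice of divergence determines whether semi-supervised OT can jump between smooth positive relation densities. Its effect is captured by the single function $\alpha$. The JS divergence used in [1, 2] has positive cross-curvature. It gives unimodal compatibility functions, continuous optimal maps, and a global modulus of continuity with sharp exponent $1/(2K-3)$.

## Limitations

The results concern exact plans and the relation vectors of their outputs. They do not cover network training error.

Theorem 2 does not decide continuity for non-analytic admissible $f$ whose $\alpha$ attains $0$ or $1$. We do not claim that the logarithm or the powers of $\epsilon$ and $\delta$ in (5) are optimal.

With the cosine ground cost of [1], relation vectors fill only part of the simplex. Corollary 1 still applies. Theorem 2(a) does not, and Theorem 3 applies only with $\delta$ large enough to account for the missing region.

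# Appendix

## A Additional Details for Section 3

**Proof of Proposition 1.** The part of the plan on the keypoints is fixed. Let $p',q',\pi'$ be the normalized restrictions to non-keypoints. Up to an additive constant, the objective is $\varpi\,\mathbb E_{\pi'}g+\epsilon\chi^2(\pi'\Vert p'\times q')$.

Passing to relation vectors preserves the first term. By the conditional Jensen inequality it does not increase the second, with equality exactly when the density depends only on the relation vectors.

Conversely, any coupling of $\mu,\nu$ lifts to a coupling of $p',q'$ with the same objective: draw $\mathbf x$ and $\mathbf y$ independently given their relation vectors. Both claims follow. ∎

## B Proofs

The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. We write $e_k$ for the coordinate vectors.

### B.1 Proof of Theorem 1

**The formula.** Differentiating (1) gives
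$$\nabla_r^2g[\xi,\xi]=\sum_k\frac{A_k\xi_k^2}{r_k},\qquad \nabla_r\nabla_sg[\xi,\eta]=-\sum_k\frac{A_k\xi_k\eta_k}{s_k}.$$
Along a $g$-segment with base point $r$, put $y_k=\dot s_k/s_k$. Then $\dot t_k=-t_ky_k$, $\dot P_k=A_ky_k$ and $\dot A_k=\alpha_k\dot P_k$.

By the definition of a $g$-segment, $\ddot P_k=A_k(\dot y_k+\alpha_ky_k^2)$ equals a number $\beta$ that does not depend on $k$. The constraint $0=\sum_k\ddot s_k=\sum_ks_k(\dot y_k+y_k^2)$ gives
$$\beta\sum_k\frac{s_k}{A_k}=-\sum_k(1-\alpha_k)s_ky_k^2.$$
Finally, $\ddot A_k=-t_k\alpha'(t_k)A_ky_k^2+\alpha_k\beta$. Substituting into $\mathfrak S=-\sum_k\ddot A_k\xi_k^2/r_k$ proves (3).

Hence admissibility gives nonnegative cross-curvature, and strict admissibility gives positive cross-curvature. These imply the respective MTW conditions.

**Necessity.** Assume weak MTW and fix $t>0$. Set $s_1=s_2=h$ and $r_1=r_2=th$, and split the remaining mass of each vector equally among the other coordinates. We let $h\to0$.

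First take $\xi=e_1-e_2$ and $\eta=e_1+e_2-2e_3$. They are orthogonal, and $h^3\mathfrak S\to2\alpha'(t)A(t)$. So $\alpha'(t)\ge0$.

Next take $\xi=e_1-e_3$ and $\eta=e_2-e_3-b\,\xi$, where
$$b=\frac{A_3/s_3}{A_1/s_1+A_3/s_3}=O(h).$$
They are orthogonal. The first term of (3) is $O(h^{-1})$, so $h^2\mathfrak S\to A(1)\alpha(t)(1-\alpha(t))/t$. Thus $0\le\alpha(t)\le1$, which completes (a).

If $f$ is admissible and $\alpha(t)=0$, then $\alpha'(t)=0$, and the first test gives $\mathfrak S=0$. If $\alpha(t)=1$, the same holds after exchanging $\xi$ and $\eta$. So strong MTW forces strict admissibility. ∎

### B.2 Proofs of Proposition 2 and Corollary 1

**Extension to the boundary.** Since $\alpha$ is nondecreasing,
$$A(t)\le A(1)\,t^{-\alpha(1)}\quad\text{for all }t>0,\qquad\text{and}\qquad 0<\alpha(1)<1. \tag{6}$$
Hence $f(0)$ and $f'(\infty)$ are finite. This gives the continuous extensions of $g$ and $P$.

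**Existence of $\bar s$.** Let $\sigma:[-f'(\infty),-f'(0))\to[0,\infty)$ be the increasing bijection inverse to $x\mapsto-f'(1/x)$. Then $s_k=\bar r_k\sigma(P_k(s))$.

We have $\sigma'=1/(tA(t))$ at $t=1/\sigma$, and $(tA)'=(1-\alpha)A>0$. So $\sigma$ is strictly convex. For $\tilde P=\sum_i\theta_iP(s^i)$, it follows that $\sum_k\bar r_k\sigma(\tilde P_k)\le1$. The inequality is strict if two distinct points have positive weight.

There is therefore a unique $\lambda\ge0$ for which $\bar s_k=\bar r_k\sigma(\tilde P_k+\lambda)$ has sum $1$. In the strict case, $\lambda>0$ and every $\bar s_k$ is positive.

**The inequality.** Write $m_s(r)=\sum_kM_k$ with $M_k=-\int_{\bar r_k}^{r_k}f'(x/s_k)\,dx$. Then
$$\frac{\partial M_k}{\partial s_k}=\int_{\bar r_k}^{r_k}\frac{A(x/s_k)}{s_k}\,dx,\qquad \frac{\partial M_k}{\partial P_k}=\int_{\bar r_k}^{r_k}\frac{A(x/s_k)}{A(\bar r_k/s_k)}\,dx. \tag{7}$$
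The logarithm of the last integrand has derivative $\alpha(x/s_k)-\alpha(\bar r_k/s_k)$ with respect to $\log s_k$. This is nonnegative for $x\ge\bar r_k$ and nonpositive for $x\le\bar r_k$. So $M_k$ is a convex function of $P_k$, and
$$M_k(\tilde P_k+\lambda)\le\sum_i\theta_iM_k(P_k(s^i))+\lambda M_k'(\tilde P_k+\lambda).$$
Since $\sum_k(r_k-\bar r_k)=0$, we have $\sum_kM_k'(\tilde P_k+\lambda)=-W(r)$. Finally, $W\ge0$ because $A$ is decreasing. ∎

**Proof of Corollary 1.** Put $D(s)=u(\bar r)+v(s)-g(\bar r,s)$ and
$$F(s,x)=\int\big(x+m_s(r)+u(r)-u(\bar r)\big)_+\,d\mu(r).$$
The marginal equation says that $F(s,D(s))=2\epsilon$ for every $s$.

By Proposition 2, any $s^0,s^1\in\Delta$ are joined by a $g$-segment $s^\theta$. By (4) and convexity of the positive part,
$$F\big(s^\theta,(1-\theta)D(s^0)+\theta D(s^1)\big)\le2\epsilon.$$
The function $F(s,\cdot)$ is strictly increasing where it is positive. So $D(s^\theta)\ge(1-\theta)D(s^0)+\theta D(s^1)$. ∎

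### B.3 Proof of Theorem 2

**Part (a).** Let $\Gamma\subset\Delta\times\Delta$ be the support of an optimal plan. Its first projection is $\Delta$. Suppose that $(\bar r,s^0),(\bar r,s^1)\in\Gamma$ with $\bar r\in\Delta^\circ$ and $s^0\ne s^1$. Monotonicity gives
$$m_s(r)\ge\max\{m_{s^0}(r),m_{s^1}(r)\}\qquad\text{for all }(r,s)\in\Gamma.$$

By Proposition 2, the arc $\{s^\theta:\frac14\le\theta\le\frac34\}$ is a compact nonconstant curve in $\Delta^\circ$, and $\lambda\ge\kappa$ on it. Since $A'<0$, we also have $W(r)\ge\kappa|r-\bar r|^2$ for all $r\in\Delta$.

Let $s$ be within a small distance $\rho$ of a point $s^\theta$ of the arc. By (6) and (7), $|m_s(r)-m_{s^\theta}(r)|\le C\rho|r-\bar r|$ for all $r\in\Delta$. If $(r,s)\in\Gamma$, then (4) yields $\kappa|r-\bar r|^2\le C\rho|r-\bar r|$.

Thus the $\rho$-neighbourhood of the arc receives mass only from a ball of radius $C\rho$ around $\bar r$. The density bounds give $\kappa\rho^{n-1}\le C\rho^n$, which is false for small $\rho$.

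So $\Gamma$ is a graph over $\Delta^\circ$, and the map is continuous because $\Gamma$ is compact. Applying this to the average of two optimal plans gives uniqueness. Swapping the arguments of $g$ gives the other direction.

**Part (b), $f$ not admissible.** By Theorem 1, $\mathfrak S_{\bar r,\bar s}(\xi,\eta)<0$ for some orthogonal pair. Choose $s^\pm$ close to $\bar s$ and symmetric about it on the $g$-segment with velocity $\eta$. Write $m_\pm=m_{s^\pm}$.

The function $m_{\bar s}-\frac12(m_++m_-)$ vanishes to first order at $\bar r$, and its Hessian is positive in the direction $\xi$. By orthogonality, $\xi$ is tangent to the hypersurface $\{m_+=m_-\}$. So some $\hat r\in\Delta^\circ$ on this hypersurface satisfies
$$m_{\bar s}(\hat r)>\max\{m_+(\hat r),m_-(\hat r)\}. \tag{8}$$

Let $\mu_\infty$ be a smooth density with compact support in $\Delta^\circ$, positive near $\bar r$ and $\hat r$. Let $\pi_\infty$ send $\{m_+>m_-\}$ to $s^+$ and the rest to $s^-$. Call its second marginal $\nu_\infty$.

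Any monotone coupling of these marginals splits the mass at a level of $m_+-m_-$. The level sets are null, because the charts are injective and so the gradient never vanishes. Hence $\pi_\infty$ is the only monotone coupling.

Let $\mathsf U$ be the uniform distribution on $\Delta$. Let $\tilde\nu_N\to\nu_\infty$ be smooth densities with compact support in $\Delta^\circ$. Define
$$\mu_N=(1-\tfrac1N)\mu_\infty+\tfrac1N\mathsf U,\qquad \nu_N=(1-\tfrac1N)\tilde\nu_N+\tfrac1N\mathsf U.$$
These densities are smooth and positive. The optimal cost is finite, since the uniform part can stay in place.

Suppose each pair has a continuous optimal map $T_N$. Weak limits of the corresponding plans are monotone, so the plans converge to $\pi_\infty$. Since $(\bar r,s^\pm)\in\operatorname{spt}\pi_\infty$, there are $r_N^\pm\to\bar r$ with $T_N(r_N^\pm)\to s^\pm$.

In the chart at $\bar r$, consider the Euclidean sphere centred at $s^+$ and passing through $\bar s$. It lies in $\Delta^\circ$ when $s^\pm$ are close enough to $\bar s$, and it separates $s^+$ from $s^-$. By continuity, some $r_N\in[r_N^-,r_N^+]$ has $T_N(r_N)$ on this sphere. Let $s^*$ be a limit point of $T_N(r_N)$.

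Passing monotonicity to the limit gives $m_{s^*}\le\max\{m_+,m_-\}$ on $\operatorname{spt}\mu_\infty$, with equality at $\bar r$. Hence $\nabla m_{s^*}(\bar r)$ lies on the segment between $\nabla m_\pm(\bar r)$. That segment meets the sphere only at $\bar s$. So $s^*=\bar s$, which contradicts (8).

**Part (b), KL.** Use the coordinates $(r_k)_{k\le n}$ and $y_k=\log(s_k/s_K)$. Then KL equals $-\langle r,y\rangle$ plus terms that depend on one variable only. Choose $\nu$ so that $y$ is standard Gaussian in $\mathbb R^n$. All couplings then have finite cost.

Let $\Theta$ be smooth and convex, with $\Theta=0$ on $(-\infty,0]$ and $\Theta'>0$ on $(0,\infty)$. Define
$$\phi(r)=\sum_{k=2}^K\frac{r_1^2}{r_k}+\Theta(E(r)),\qquad E(r)=\sum_{k=2}^K\frac1{r_k}-\sqrt{r_1}-K^2.$$
Set $\phi=+\infty$ outside $\Delta$ and where $r_k=0$ for some $k\ge2$. Then $\phi$ is convex, lower semicontinuous, and smooth on $\Delta^\circ$. Its Hessian is positive definite there, because the Hessian of the first sum vanishes only in the radial direction, which is not tangent to $\Delta$.

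Consider a point with $r_1=0$ at which $\phi$ is finite.

- If $E>0$, the inward slope is $-\infty$, so there is no subgradient.
- If $E\le0$, the restriction of $\phi$ to the face is differentiable with zero gradient. So all subgradients lie on the line through the origin normal to the face.

That line is null because $n\ge2$. Every $y\in\mathbb R^n$ is a subgradient somewhere, so $\nabla\phi$ maps $\Delta^\circ$ diffeomorphically onto a set of full measure.

Let $\phi^*$ be the convex conjugate. It follows that $\mu=(\nabla\phi^*)_\#\nu$ has a smooth positive density on $\Delta^\circ$. By Brenier's theorem [16], $\nabla\phi^*$ is the unique optimal map from $\nu$ to $\mu$.

If this map had a continuous version, $\phi^*$ would be $C^1$. But $\partial\phi^*(0)=\{r_1=0,\ E\le0\}$ contains a neighbourhood, within the face, of its centre, where $E=n^2-K^2<0$. Reverse KL follows by swapping the marginals.

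**The analytic case.** If $f$ is admissible but not strictly so, then $\alpha$ equals $0$ or $1$ on an interval. If $f$ is analytic, $\alpha$ is then constant, and $g$ is a multiple of KL or reverse KL. ∎

### B.4 Proof of Theorem 3(a)

Constants in this section depend only on $K$ and $\Lambda$. For JS, $P_k(s)=\log\frac{\bar r_k+s_k}{2\bar r_k}$. Write $z^\theta=\bar r+s^\theta$ and $\xi=r-\bar r$. Proposition 2 and (7) become
$$z_k^\theta=e^{\lambda_\theta}(z_k^0)^{1-\theta}(z_k^1)^\theta,\qquad W(r)=\sum_k\Big(\xi_k-z_k^\theta\log\big(1+\xi_k/z_k^\theta\big)\Big),\qquad \frac{\partial M_k}{\partial s_k}=\log\frac{r_k+s_k}{\bar r_k+s_k}. \tag{9}$$

**Lemma 1.** *Let $\bar r\in\Delta^\circ$, $s^0,s^1\in\Delta$, $h>0$ and $L=\log(e/\min_k\bar r_k)$. Suppose that some coupling of $\mu_0$ and $\nu_0$ is concentrated on pairs $(r,s)$ with*
$$m_s(r)\ge\max\{m_{s^0}(r),m_{s^1}(r)\}-h. \tag{10}$$
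*Then $|s^0-s^1|^{2n}\le CL^{3n-1}h$.*

**Proof.** *Step 1: shortening the segment.* Fix a small $\gamma=\gamma(K)\in(0,1)$. Since $\sum_kz^\theta_k=2$, the number $-\dot\lambda_\theta$ is an average of the numbers $\log(z_k^1/z_k^0)\in[-L,L]$. Hence $|\frac d{d\theta}\log z_k^\theta|\le2L$.

Split $[0,1]$ into $\lceil2L/\gamma\rceil$ equal intervals. The endpoints of one of the corresponding arcs are at distance at least $|s^0-s^1|/(CL)$. By (4), they also satisfy (10). Rename them $s^0,s^1$, and put
$$z=z^0,\qquad\eta=s^1-s^0,\qquad\ell=|\eta|.$$
Now $|\log(z_k^\theta/z_k)|\le\gamma$ for all $k$ and $\theta$, so $\ell\le4\gamma$. It suffices to show that $\ell^{2n}\le CL^{n-1}h$. We may assume $h\le\ell^2$, and we set $\rho=\sqrt h/\ell\le1$.

*Step 2: shape of the short segment.* The weighted arithmetic mean of $z_k^0,z_k^1$ exceeds their weighted geometric mean by an amount comparable to $\theta(1-\theta)\eta_k^2/z_k$, with absolute constants. These excesses sum to $2(1-e^{-\lambda_\theta})$, which is also the distance from $z^\theta$ to the vector of geometric means. Moreover,
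$$\ell^2/2\le\sum_k\eta_k^2/z_k\le2\gamma\ell.$$
So for $\theta\in[\frac14,\frac34]$, with absolute constants,
$$\lambda_\theta\ge\kappa\ell^2,\qquad |s^\theta-s^0-\theta\eta|\le C\gamma\ell. \tag{11}$$

Choose $j$ with $s_j^0\ge1/K$. Since $\sum_k\eta_k=0$, there is $i\ne j$ with $|\eta_i|\ge\ell/(2K)$ and $\eta_i\eta_j\le0$. For small $\gamma$, we have $s_j^\theta\ge3/(4K)$ and $|s_i^{3/4}-s_i^{1/4}|\ge\ell/(8K)$.

*Step 3: a tube in the target.* For $k\ne i,j$, put $w_k=\rho\sqrt{z_k}+\rho^2$. Let $\mathcal T$ be the set of points
$$s=s^\theta+\sum_{k\ne i,j}\zeta_k(e_k-e_j),\qquad \tfrac14\le\theta\le\tfrac34,\quad 0\le\zeta_k\le\ell^2w_k/L.$$
For small $\gamma$, these points have $s_j\ge1/(2K)$ and lie in $\Delta$. Slicing by the $i$-th coordinate gives
$$\nu_0(\mathcal T)\ge\kappa\,\ell\,(\ell^2/L)^{n-1}\prod_{k\ne i,j}w_k. \tag{12}$$

*Step 4: the points sent into the tube.* Let $(r,s)$ satisfy (10) with $s\in\mathcal T$. Put
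$$D^2=\sum_k\frac{\xi_k^2}{z_k+|\xi_k|}.$$
Since $x-\log(1+x)\ge x^2/(2+2|x|)$ for $x>-1$, we have $W(r)\ge\kappa D^2$.

For $k\ne i,j$, we use $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$, together with $\log(1+|\xi_k|/z_k)\le L$. These give
$$w_k\log(1+|\xi_k|/z_k)\le\rho D+\rho^2L.$$
By the last identity in (9), coordinate $k$ contributes at most $C\ell^2(\rho D+\rho^2)$ to $m_s(r)-m_{s^\theta}(r)$. Coordinate $j$ moves by at most $C\ell^2\rho$ and stays above $1/(2K)$. It therefore contributes at most $C\ell^2\rho|\xi_j|\le C\ell^2\rho D$.

Combining these bounds with (4), (10), (11) and $h=\ell^2\rho^2$, we get
$$\tfrac14|m_{s^1}(r)-m_{s^0}(r)|+\kappa\ell^2D^2\le C\ell^2(\rho D+\rho^2).$$
Hence $D\le C\rho$, and therefore
$$|\xi_k|\le Cw_k\quad(k\ne i,j),\qquad |m_{s^1}(r)-m_{s^0}(r)|\le Ch. \tag{13}$$

The derivative of $m_{s^1}-m_{s^0}$ in the direction $e_i-e_j$ is
$$\log\frac{r_i+s_i^1}{r_i+s_i^0}-\log\frac{r_j+s_j^1}{r_j+s_j^0}.$$
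It has constant sign, and its absolute value is at least $\ell/(4K)$. So the set (13) has $\mu_0$-mass at most $C(h/\ell)\prod_{k\ne i,j}w_k$. This mass is at least $\nu_0(\mathcal T)$. Comparing with (12) gives $\ell^{2n}\le CL^{n-1}h$. ∎

**Proof of the estimate.** If the argument of $\omega$ exceeds $1$, the claim follows from $|s-s'|\le2$. Otherwise let $a\in(0,1]$ be that argument. If the argument is zero, take any $a\in(0,1]$ and let $a\to0$ at the end.

Put $b=a^{2n}$ and $L_a=\log(e+1/a)$. Then $\delta\le b$ and $\epsilon\le b^{n+1}$. Moving one variable by at most $2b$ changes $g$, $u$ and $v$ by at most $CbL_a$.

Let $h_0=\max_{\Delta\times\Delta}(u+v-g)$. It is zero if $\epsilon=0$. If $\epsilon>0$, let it be attained at $(r_*,s_*)$. The ball of radius $2b$ around $s_*$ has $\nu$-mass at least $\kappa b^n$. The marginal equation at $r_*$ gives
$$\kappa b^n(h_0-CbL_a)\le2\epsilon\le2b^{n+1}.$$
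In both cases $h_0\le CbL_a$.

Define $G=g-u-v+h_0$. Then $G\ge0$ everywhere, and $G\le CbL_a$ on $\operatorname{spt}\pi$. Gluing $\pi$ with the two $W_\infty$-couplings gives a coupling $\pi_0$ of $\mu_0,\nu_0$ under which $G\le CbL_a$ almost surely.

Put $\ell=|s-s'|$ and $X=g(r,s')+g(r',s)-g(r,s)-g(r',s')$. Then $G(r,s')\le CbL_a+|X|$. For the first form of the estimate, (9) gives $|X|\le d_\infty(r,r')\,\ell\le a^{2n-1}\ell$. For the second form, $|r-r'|\le b$, so $|X|\le CbL_a$.

Take the base point $\bar r=(1-b)r+b\mathbf 1/K$. Then $L\le CL_a$. Both $G(\bar r,s)$ and $G(\bar r,s')$ are at most $CbL_a+a^{2n-1}\ell$. For any pair $(x,y)$ and any $\tilde s\in\{s,s'\}$,
$$m_y(x)-m_{\tilde s}(x)=G(\bar r,y)+G(x,\tilde s)-G(x,y)-G(\bar r,\tilde s)\ge-G(x,y)-G(\bar r,\tilde s).$$
So $\pi_0$ satisfies (10) with endpoints $s,s'$ and $h=CbL_a+a^{2n-1}\ell$. Lemma 1 yields
$$\ell^{2n}\le CL_a^{3n-1}\big(a^{2n}L_a+a^{2n-1}\ell\big).$$
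Since $\frac{3n}{2n}\le2$ and $\frac{3n-1}{2n-1}\le2$, we conclude that $\ell\le CaL_a^2$. ∎

### B.5 Proof of Theorem 3(b)

For each small $\ell>0$, we construct an optimal map $T$ and points $r^*,r'$ with
$$d_\infty(r^*,r')\le C\ell^{2n-1},\qquad |T(r^*)-T(r')|\ge\kappa\ell.$$
The constants, including the density bounds, will not depend on $\ell$. This proves the claim.

**Construction.** Let $r^\circ=\mathbf 1/K$, $\xi=e_1-e_2$, $s^\pm=r^\circ\pm\ell\xi$ and $g_\pm=g(\cdot,s^\pm)$. Let $\Sigma$ be $\frac12(g_++g_-)$ minus its minimum value. It is strictly convex, so its minimizer $r^*$ is symmetric in the first two coordinates. Also $r^*\to r^\circ$ as $\ell\to0$. Define
$$Y=g_--g_+,\qquad V=\ell^{2n}+\ell^2\Sigma,\qquad Z=\sqrt{Y^2+V^2},\qquad \phi_1=-\Sigma+Z/4.$$
Then $Y(r^*)=0$, and $\phi_1\to-g(\cdot,r^\circ)$ uniformly as $\ell\to0$.

Fix $\beta>0$ such that $Q=\{g(\cdot,r^\circ)\le3\beta\}\subset\Delta^\circ$. Let $\Xi$ be smooth and convex, with $\Xi'=0$ on $(-\infty,-2\beta]$ and $\Xi'=1$ on $[-\beta,\infty)$. Put $\phi=\Xi(\phi_1)$. This is a convex function of $(g_+,g_-)$ with partial derivatives $-\theta_\pm$, where
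$$\theta_\pm=\Xi'(\phi_1)\Big(\frac12\pm\frac Y{4Z}-\frac{\ell^2V}{8Z}\Big)\ge0,\qquad\theta_++\theta_-\le1.$$

Let $T(r)$ be the point $\bar s$ of Proposition 2 for the base point $r$, the points $s^+,s^-,r$, and the weights $\theta_+,\theta_-,1-\theta_+-\theta_-$. Explicitly, $r+T(r)$ is the normalized weighted geometric mean of $r+s^+$, $r+s^-$ and $2r$. So $T$ is smooth, equals the identity outside $Q$, and maps $Q$ into a fixed compact subset of $\Delta^\circ$.

**Optimality.** With base point $r$, we have $m_r=-g(\cdot,r)\le0$. Convexity and (4) give, for every $x\in\Delta$,
$$\phi(x)-\phi(r)\ge\theta_+m_{s^+}(x)+\theta_-m_{s^-}(x)\ge m_{T(r)}(x).$$
So $r$ minimizes $\phi+g(\cdot,T(r))$. Hence $T$ is optimal from the uniform distribution $\mu$ to $\nu=T_\#\mu$.

**Density bound.** Differentiating $\nabla\phi+\nabla_rg(r,T(r))=0$ gives, on $Q$,
$$|\det\nabla T|\le C|\det B|,\qquad B=\nabla^2\phi+\nabla_r^2g(r,T(r)).$$
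On $Q$ we have $|\nabla Y|+|\nabla V|\le C\ell$. The Hessian of $(Y,V)\mapsto Z$ has rank one and norm at most $1/V$. It therefore contributes to $\nabla^2\phi_1$ a matrix of rank at most one and norm at most $C\ell^2/V$. There are two regions to consider.

- Where $\phi_1\le-\beta$, we have $V\ge\beta\ell^2$, so $B$ is bounded.
- Where $\phi_1>-\beta$, we have $1-\theta_+-\theta_-=O(\ell^2)$. Taylor expansion gives
$$T(r)=r^\circ+(\theta_+-\theta_-)\ell\xi+O(\ell^2),\qquad \nabla_r^2g(r,T(r))-\sum_\pm\theta_\pm\nabla^2g_\pm=O(\ell^2). \tag{14}$$
So $B$ is the sum of an $O(\ell^2)$ matrix and a matrix of rank at most one and norm at most $C\ell^{2-2n}$. Hence $|\det B|\le C\ell^{2(n-1)}\ell^{2-2n}=C$.

The map $T$ is onto $\Delta$, because it is continuous and fixes the boundary. The area formula then gives $\mathrm{vol}(E)\le C\,\mathrm{vol}(T^{-1}E)$ for every Borel set $E$. Thus $\nu\ge\kappa\,\mathrm{vol}$.

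**The two points.** Let $r'=r^*+\ell^{2n-1}\xi$, so that $d_\infty(r^*,r')\le C\ell^{2n-1}$. Since $\partial_\xi Y\ge\kappa\ell$, we have $Y(r')\ge\kappa\ell^{2n}$. Also $V(r')\le2\ell^{2n}$.

Therefore $\theta_+-\theta_-=Y/(2Z)$ is at least $\kappa$ at $r'$, and it is zero at $r^*$. By (14), $|T(r')-T(r^*)|\ge\kappa\ell$. ∎
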